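# Selecting the Most Representative Sample is NP-Hard for One Small-Integer Characteristic: A Square-Root Threshold for the Number of Moments

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gamez, Modave, and Kosheleva proved that it is NP-hard to select the sample whose mean and even central moments are closest to those of the population. Their proof needs two characteristics and exponentially large values.**

We show that one characteristic with values in $\{0,\ldots,N\}$ is enough, where $N$ is the population size, provided that the number of moments grows as a power of $N$. Fix a rational sampling fraction and a rational exponent $0<a<1/2$. Then selection by moments of order up to $2\lfloor N^a\rfloor$ is NP-hard for every distance function.

The exponent $1/2$ is sharp for these populations: when $a>1/2$, the existence of an exactly matching sample can be decided in polynomial time.

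## I. Introduction to the problem

A survey examines a sample and draws conclusions about a population. One would therefore like the sample to reproduce the population's mean, its variance, and as many further moments as possible. Gamez, Modave, and Kosheleva [7] showed that finding the best such sample is NP-hard, however closeness is measured, for each sampling fraction of the form $1/(2P)$.

Their populations have two characteristics, one of which takes the values $2,4,\ldots,2^{N/2}$ when the fraction is $1/2$. Recorded data, such as ages or test scores, are usually small integers. This raises two questions. Can the problem be hard for a single characteristic with small values? If so, for how many moments? We answer both.

*Comment.* The closest earlier results concern Moments Subset Sum, where one looks for a subset of $N$ given elements with prescribed first $d$ power sums.

- Over the rationals and large prime fields, Gandikota, Ghazi, and Grigorescu [8] proved NP-hardness for $d\le c\log N/\log\log N$, using exponentially large numbers.
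- Wan and Zhang [12] reached $d=\lfloor N^a\rfloor$ for every rational $0<a<1/2$, over extension fields of superpolynomial size. Their argument depends on a proper additive subspace of the field, and they note that it does not improve the prime-field bound.

We obtain this range of exponents over the integers, with values at most $N$, and with the target moments equal to the population's own. Our populations contain repeated values, as [7] allows. The papers [8], [12] require distinct elements for their application to Reed–Solomon codes, and we make no claim about that application.

## II. Towards an exact formulation of the problem

We use the setting of [7], restricted to one characteristic.

**Definition 1.** *A* population *is a list of integers $x_1,\ldots,x_N$. A* sample *is a non-empty set $I\subseteq\{1,\ldots,N\}$. Its mean and central moments are*
$$\mu(I)=\frac1{|I|}\sum_{i\in I}x_i,\qquad \mu_j(I)=\frac1{|I|}\sum_{i\in I}(x_i-\mu(I))^j .$$
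*Its* statistics tuple of order $2d$ *is $(\mu(I),\mu_2(I),\mu_4(I),\ldots,\mu_{2d}(I))$. The population's statistics are those of $I=\{1,\ldots,N\}$.*

**Definition 2.** *A* distance function *is a non-negative function $\rho$ on pairs of tuples of equal length that vanishes exactly when the tuples coincide. The* $2d$-th order selection problem *asks for a sample of a given size whose tuple is $\rho$-closest to the population's. A sample is* $2d$-perfect *if the two tuples coincide.*

## III. Main results

Fix rational numbers $\theta,a,b$ with
$$0<\theta<1,\qquad 0<2a<b\le1 .$$
We consider populations with values in $\{0,\ldots,\lfloor N^b\rfloor\}$ and samples of size $\theta N$. We put $d=\lfloor N^a\rfloor$.

**Proposition 1.** *For every fixed rational $0<\lambda\le1$, it is NP-hard, under deterministic polynomial-time many-one reductions, to distinguish the following cases:*

- *some sample of size $\theta N$ has the population's mean and all its central moments, even and odd, of order at most $2d$;*
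- *no sample of size $\theta N$ is $2\lceil\lambda d\rceil$-perfect.*

**Proposition 2.** *For these populations and samples, the $2d$-th order selection problem is NP-hard for every distance function. Deciding whether a $2d$-perfect sample exists is NP-complete. Both statements remain true if the odd central moments are added to the tuple.*

*Comment.* The values may be written in unary, so the hardness is strong. Section V shows that the decision problem of Definition 2 is polynomial when $2a>b$. It also shows that, for values this small, the order has to grow with $N$.

## IV. Proof of Propositions 1 and 2

### A. Main idea: a hidden grid and a reservoir

We encode a Boolean formula in a two-dimensional grid and turn the grid's rows and columns into residue classes modulo two primes. A perfect sample must balance each of these classes separately, and this yields a satisfying assignment.

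For the converse, we add a reservoir of objects that can correct all remaining moments. Most of the proof shows that a reservoir of size $d^{2+O(\varepsilon)}$ suffices. We first find a correction with real coefficients and then round it.

*Comment.* Several ingredients come from earlier work. A common reservoir whose correcting subset is only shown to exist is used in [12], over finite fields. The auxiliary cubes of Lemma 1 adapt the construction of [8]. That a high-order zero at $1$ forces cyclotomic factors is known from [2], [4]. Testing such zeros with Chebyshev-type polynomials is the method of [3]. The rounding uses canonical sublattices [9], Gaussian measures on lattices [1], and the reverse Minkowski theorem [10].

### B. Notation and known tools

Write $\theta=\alpha/\beta$ with $\beta\ge3$, not necessarily in lowest terms. Fix a rational $0<\varepsilon<1/10$ with $a(2+8\varepsilon)<b$. Implied constants depend only on the fixed parameters, and $N$ is assumed large. Put
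$$D=2d+1,\qquad \ell=\lceil\log_2D\rceil,\qquad L=D\lceil\sqrt\ell\,\rceil .$$

We identify a finite sequence $(y_x)$ with the polynomial $\sum y_xt^x$, and $\|\cdot\|$ is the Euclidean norm. The sums $\sum y_xx^j$ vanish for $0\le j<D$ exactly when $(t-1)^D$ divides $y$.

With $\Phi_k$ the cyclotomic polynomials, define
$$G=\prod_{k\le L}\Phi_k^{e_k},\qquad e_k=\lceil D/k\rceil\ \ (k\le L),\qquad e_k=0\ \ (k>L).$$
For a root of unity $\zeta$ of order $k$, write $e(\zeta)=e_k$. Then $(t-1)^D\mid G$, $G(0)=\pm1$, and
$$e_k\le 2L/k,\qquad \deg G\le2L^2,\qquad \sum_\zeta e(\zeta)^2=O(L^2\log L).$$
Since $e_k$ is non-increasing, $G(t)$ divides $G(t^h)$ for every $h\ge1$. Distances $\delta(\cdot,\cdot)$ on the unit circle are measured in full turns.

Besides the Chebyshev–Mertens estimates for primes, we use these facts.

**(F1)** [10] If every sublattice of a rank-$n$ lattice has determinant at least $1$, then the sum of $\exp(-\pi\tau^2\|v\|^2)$ over the lattice is at most $3/2$, where $\tau=10(\log n+2)$.

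**(F2)** [9] Sublattices of $\mathbb Z^n$ satisfy $\det(\mathcal L+\mathcal L')\det(\mathcal L\cap\mathcal L')\le\det\mathcal L\det\mathcal L'$. The zero lattice has determinant $1$.

**(F3)** [6] An irreducible integer polynomial of degree at most $m$, $m\ge3$, other than $\pm t$ and $\pm\Phi_k$, has logarithmic Mahler measure at least $c/\log^3m$, for an absolute $c>0$.

**(F4)** We have $|\operatorname{disc}\Phi_k|\le k^{\varphi(k)}$. For $k'<k$, the value $|\operatorname{Res}(\Phi_k,\Phi_{k'})|$ is $r^{\varphi(k')}$ if $k/k'$ is a power of a prime $r$, and $1$ otherwise.

**(F5)** (Large sieve.) For $\delta$-separated points $\zeta$ and any $n$ consecutive integers $x$, we have $\sum_x|\sum_\zeta a_\zeta\zeta^x|^2\le(n+1/\delta)\sum|a_\zeta|^2$.

**(F6)** (Markov and Bernstein–Walsh; see [5].) Let a polynomial of degree $n$ be bounded by $1$ on an interval of length $h$. Its derivative is bounded there by $2n^2/h$. At complex points within distance $r$ of the interval, the polynomial is bounded by $\exp(2n\sqrt{r/h})$.

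### C. The grid problem

We reduce from *$\alpha$-in-$\beta$ satisfiability*. Each constraint lists $\beta$ Boolean variables and requires exactly $\alpha$ of the entries to be true. This relation contains neither constant vector, and it is not closed under conjunction, disjunction, majority, or ternary XOR. So the problem is NP-complete by Schaefer's theorem [11].

Given integer weights $w_x\ge0$, a *selection* is a family of integers $0\le z_x\le w_x$. Its *deviation* is $y=z-\theta w$. On a line, the selection is *$C$-balanced* if $\sum y_xx^j=0$ for $0\le j<C$. This property is invariant under affine changes of coordinate.

**Lemma 1.** *Fix $C\ge2$. From a formula of size $\nu$, one can compute in polynomial time weights at most $\beta$ on an integer grid $[0,\nu^{O(1)}]^2$, together with a set of marked rows and columns covering all cells of nonzero weight, such that:*

1. *if some selection is $2$-balanced on every marked line, the formula is satisfiable;*
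2. *if the formula is satisfiable, some selection is $C$-balanced on every marked line.*

*Proof.* **A fixed gadget.** Take $\beta$ blocks
$$\{10^{2i},\ 10^{2i+1},\ -10^{2i}-10^{2i+1}\},\qquad 1\le i\le\beta.$$
We call their points *ports* and give each weight $1$. Comparing decimal digits shows that the $2$-balanced selections are exactly the unions of $\alpha$ blocks.

For each such union, we cancel the moments of orders $j=2,\ldots,C-1$ of its deviation in turn. Suppose the current $j$-th moment is $r\ne0$. Add the $2^j$ points $s_0+\sum_{i\in J}s_i$, $J\subseteq\{1,\ldots,j\}$, each with weight $\beta$, where
$$s_j=-r/(j!\,s_1\cdots s_{j-1}).$$
The deviations $(-1)^{j-|J|}$ are admissible. They contribute $0$ to the lower moments and $-r$ to the $j$-th. Cubes belonging to the other unions receive deviation $0$.

Any deviation on the new cube has first moment $\sum_{i=0}^jc_is_i$, where $c_0$ is its total and the $c_i$ are bounded integers. As functions of $s_0,\ldots,s_{j-1}$, the quantities $1,s_0,\ldots,s_j$ are linearly independent. Hence we can choose rational parameters so that the new points are distinct from each other and from the old ones, and so that $\sum c_is_i$ cannot cancel the first moment of any deviation on the old points unless all $c_i=0$.

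Removing the cubes in reverse order shows that every $2$-balanced selection still selects exactly $\alpha$ whole blocks of ports. Conversely, every choice of $\alpha$ blocks extends to a $C$-balanced selection.

**The grid.** Give each constraint a marked row containing a translate of the gadget. Block $i$ represents the constraint's $i$-th entry. Order the occurrences of each variable. We may assume that consecutive occurrences lie in different constraints: otherwise, insert between them an occurrence in a new constraint whose other variables are fresh.

For consecutive occurrences, link the second port of the earlier block, at $(i_1,j_1)$, to the first port of the later block, at $(i_2,j_2)$. To do this, mark the columns $i_1,i_2$ and a new row $j_3$. Place an affine copy of the gadget along each step of the path
$$(i_1,j_1),\quad(i_1,j_3),\quad(i_2,j_3),\quad(i_2,j_2),$$
sending two ports of its first block to the endpoints of that step. Shared ports have weight $1$. Each copy forces its two endpoints to agree and permits both values.

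We require the marked lines to be distinct, and no point except a shared port to lie on two of them. This excludes polynomially many nontrivial affine equations in the translations and row indices. Choose these unknowns one at a time. Each equation forbids at most one value of its last unknown, so integers of polynomial size suffice. Finally, clear the fixed denominators and translate. Each marked line now carries exactly one gadget, and both claims follow. ∎

### D. Reduction: explicit description

Define the constants
$$C_1=\Big\lceil\frac{12(1/a+4)}{\varepsilon\lambda}\Big\rceil,\qquad C=\lceil5C_1/\varepsilon\rceil,\qquad A=C!,$$
and apply Lemma 1 with this $C$. Take $N=\beta\nu^{C_2}$. The integer constant $C_2$ is chosen so large that every quantity of size $\nu^{O(1)}$ below is at most $D^{\varepsilon/2}$.

Choose primes $D^\varepsilon\le p<q\le4D^\varepsilon$, and put
$$M=\lceil D^{2+4\varepsilon}\rceil,\qquad \Delta=\lceil M(C_1p\ell/D)^2\rceil,\qquad H=\lceil D^{3\varepsilon}\rceil .$$
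Then $D^{6\varepsilon}\le\Delta\le D^{7\varepsilon}$.

**Placing the grid.** Send the cell $(i,j)$ to the integer $A(pi+qj)\le D^{2\varepsilon}$. Since $i,j<p$, different rows go to different classes modulo $p$, and different columns to different classes modulo $q$. Call the classes of marked lines *marked*. Let $U$ be the set of integers in $[0,\Delta)$ lying in a marked class, and let $w^0(t)$ record the transferred weights.

**Adding the reservoir.** Since $G(0)=\pm1$, we can compute $h\in\mathbb Z[t]$ of degree less than $\Delta$ with $Gh\equiv w^0\pmod{t^\Delta}$. For $0\le x<M$, take $w_x$ objects of value $x$, where
$$w_x=\begin{cases}w^0_x,&x\in U,\\ \beta H+((Gh)_x\bmod\beta),&x\notin U.\end{cases}$$
Thus
$$w=Gh+\beta W\quad\text{for some }W\in\mathbb Z[t],\ \deg W<M.\tag{1}$$
The number of objects so far is $N_0=O(D^{2+7\varepsilon})$. By the choice of $\varepsilon$, we have $N_0\le N/4$ and $2M\le N^b$.

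**Fixing the mean.** By (1) and $(t-1)^2\mid G$, both $N_0/\beta$ and $J=\sum w_x(M-x)/\beta$ are integers. Also $0\le J\le N_0M/\beta$. Add $(N-N_0)/\beta$ *padding groups* of $\beta$ equal objects. Give them values $M+j_i$, with integers $0\le j_i\le M/2$ summing to $J$.

The population now has size $N$, mean $M$, and values at most $3M/2$. The construction takes polynomial time.

### E. From a perfect sample to a satisfying assignment

Suppose that a sample of size $\theta N$ is $2\lceil\lambda d\rceil$-perfect. Let $y$ be its deviation, including the padding, and put
$$Y_x=\beta(y_x+y_{2M-x}),\qquad 0\le x\le2M .$$
These are integers, with $\sum|Y_x|\le2\beta N\le2\beta D^{1/a}$. For $x<\Delta$ we have $Y_x=\beta y_x$. The odd moments of $Y$ about $M$ vanish by symmetry. The even ones vanish through order $2\lceil\lambda d\rceil$. Hence $Y$ has a zero of order at least $\lambda D$ at $1$.

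**Each class has many vanishing moments.** Put $s=\lfloor\lambda D/p\rfloor$. Since $(t-1)^p\equiv t^p-1\pmod p$, the polynomial $Y$ lies in the ideal $(p,t^p-1)^s$ of $\mathbb Z[t]$. Separating exponents modulo $p$ gives
$$p^{s-j}\ \Big|\ \sum_iY_{r+pi}\binom ij\qquad(0\le r<p,\ 0\le j\le s).$$
For $j\le\varepsilon s/5$, the sum has absolute value at most $2\beta D^{1/a+3\varepsilon s/5}$, which is less than $D^{4\varepsilon s/5}\le p^{s-j}$. So the sum is zero. Consequently, $Y$ restricted to any class modulo $p$ annihilates all polynomials of degree at most $\kappa+1$, where $\kappa=\lfloor\varepsilon\lambda D/(6p)\rfloor$.

**The grid part of a marked class is balanced.** Let $\psi$ be the Chebyshev polynomial of degree $\kappa$ for $[\Delta,2M]$, normalized by $\psi(0)=1$. On that interval,
$$|\psi|\le2\exp(-\kappa\sqrt{\Delta/M})\le2D^{-1/a-4}.$$
Its zeros $r_i$ exceed both $\Delta$ and $M((2i-1)/(2\kappa))^2$. Thus, for $0\le x<\Delta$,
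$$0\le1-\psi(x)\le x\sum_i1/r_i\le5x\kappa^2/M=O(xD^{-6\varepsilon}).$$

Test a marked class modulo $p$ against $x^j\psi(x)$, for $j=0,1$. The terms with $x\ge\Delta$ total $o(1)$. The other nonzero terms come from one grid row. They have $x\le D^{2\varepsilon}$ and total weight at most $D^\varepsilon$, so replacing $\psi$ by $1$ changes their sum by $o(1)$. The integer $\sum_{\text{row}}Y_xx^j$ is therefore zero.

The same argument with $q$ in place of $p$ handles the columns: the class sums vanish through degree $\lfloor\varepsilon\lambda D/(6q)\rfloor+1$, and we take $\kappa=\lfloor\varepsilon\lambda D/(6q)\rfloor$. Here we choose $q$ to be the prime following $p$, so that $q/p\to1$ and $\kappa\ge\varepsilon\lambda D/(12p)$ still holds; this is the only lower bound on $\kappa$ used above. By Lemma 1, the formula is satisfiable.

### F. Rounding to integer multiples of G

For a sublattice $\mathcal L$ of $\mathbb Z^n$, put
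$$f(\mathcal L)=\log\det\mathcal L-\varepsilon\log D\cdot\operatorname{rank}\mathcal L .$$
Call $\mathcal L$ *tame* if $f(\mathcal L)\le f(\mathcal L')$ for all its sublattices $\mathcal L'$.

By (F2), if $\mathcal L$ is tame, then $f(\mathcal L+\mathcal L')\le f(\mathcal L')$ for every $\mathcal L'$. Applying this twice shows that a sum of two tame lattices is tame. So every lattice has a largest tame sublattice. It contains every minimizer of $f$, is itself a minimizer, and is therefore primitive. Multiplication by $t$ and substitution of $t^h$ for $t$ are isometries, so they preserve tameness.

**Lemma 2.** *If $\mathcal L\subseteq\mathbb Z^M$ is tame, every point $c$ of its real span is within $O(D^\varepsilon\log^{3/2}D)$ of $\mathcal L$ in the maximum norm.*

*Proof.* By duality, every rank-$r$ sublattice of $\mathcal L^*$ has determinant at least $D^{-\varepsilon r}$. Put $s=10D^\varepsilon(\log M+2)$. By (F1) and Poisson summation, the function $\sum_{v\in\mathcal L}\exp(-\pi\|v-c\|^2/s^2)$ varies by a factor of at most $3$ on the span.

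Choose $v\in\mathcal L$ with probability proportional to its term in this sum. Completing the square gives, for $v'$ in the span,
$$\mathbb E\exp(2\pi\langle v-c,v'\rangle/s^2)\le3\exp(\pi\|v'\|^2/s^2).$$
So each coordinate of $v-c$ exceeds $\tau s$ in absolute value with probability at most $6e^{-\pi\tau^2}$. Take $\tau=\sqrt{\log M}$ and use the union bound. ∎

Let $\mathcal L_m$ be the lattice of integer multiples of $G$ of degree less than $m$. Put $m_0=\lceil D^{2+\varepsilon}\rceil$. We will prove that $\mathcal L_m$ is tame for $m\ge2m_0$. The next estimate is the reason for our choice of $G$.

**Lemma 3.** *Let $m_0\le m\le2m_0$ and $k\le D^3$. Define*
$$K(\zeta)=\max\{|P(\zeta)|:\ P\in\mathbb C[t],\ \deg(GP)<m/2,\ \|GP\|\le1\}.$$
*The average of $\log K(\zeta)$ over the primitive $k$-th roots of unity is at least $\frac12\log m-O(\sqrt{\log D})$.*

*Proof.* For a polynomial $Q$, let $Q_\zeta$ denote its Taylor coefficient of order $e_k$ at $\zeta$. If $Q=GP$, then $P(\zeta)=Q_\zeta/G_\zeta$.

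**The denominator.** Let $\Lambda$ be the von Mangoldt function. By (F4), the average of $\log|G_\zeta|$ is at most
$$e_k\log k+\sum_{j\ge2}\Lambda(j)e_{kj}+\sum_{j\mid k}\Lambda(j)e_{k/j}\frac{\varphi(k/j)}{\varphi(k)} .$$
The first sum is zero for $k>L$. Otherwise it is at most $(D/k)\log(L/k)+O(L/k)$.

In the second sum, the ratio of totients is $1/j$, except when $j$ is the full power of a prime $r$ in $k$. In that case it has the extra factor $r/(r-1)$. Since $\sum_{r\mid k}(\log r)/r=O(\log\log D)$, the second sum is at most $(D/k)\log k+O((D/k+1)\log\log D)$. So the average of $\log|G_\zeta|$ is at most
$$\begin{cases}e_k\log(kL)+O(e_k\sqrt{\log D}),&k\le L,\\ O(\sqrt{\log D}),&k>L.\end{cases}\tag{2}$$

**The numerator.** Let $\omega\ne\zeta$ lie on the circle, and put $\delta=\delta(\zeta,\omega)$. Zero is a convex combination of the powers $(\omega/\zeta)^i$, $0\le i\le\lceil1/(2\delta)\rceil$. So there is a polynomial $R_\omega$ of degree at most $1/\delta$, with coefficient $\ell_1$-norm $1$, such that $R_\omega(\zeta)=1$ and $R_\omega(\omega)=0$.

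Let $\omega_0$ be a root of $G$ nearest to $\zeta$. Form the product of $R_\omega^{e(\omega)}$ over all the other roots $\omega$ of $G$. To bound its degree, surround each root of order $k'$ by the open arc of radius $1/(2k'L)$. These arcs are disjoint, and $e(\omega)$ is at most $2L^2$ times the length of its arc. For $\omega\ne\omega_0$, we have $\delta(\zeta,\omega)\ge\delta(\omega_0,\omega)/2\ge1/(2k'L)$. Hence
$$\sum_{\omega\ne\omega_0}\frac{e(\omega)}{\delta(\zeta,\omega)}\le2L^2\int\min\Big(\frac2{\delta(\zeta,\vartheta)},2L^2\Big)d\vartheta=O(L^2\log L)\le m/8 .$$

Now put $e=e(\omega_0)$ and $\delta=\delta(\zeta,\omega_0)$. If $\delta\ge8e/m$, multiply the product by $R_{\omega_0}^e$. Otherwise multiply it by
$$\big((1-(t/\omega_0)^s)/2\big)^e,\qquad s=\lfloor m/(16e)\rfloor.$$
Finally, multiply by the average of $(t/\zeta)^i$ over $0\le i<m/8$. The result $Q$ is a multiple of $G$ of degree less than $m/2$, with $\|Q\|\le\sqrt{8/m}$.

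If $k\le L$, then $\omega_0=\zeta$ and $|Q_\zeta|=(s/2)^{e_k}\ge(kLD^{\varepsilon/2})^{e_k}$. This outweighs (2).

If $k>L$, then $|Q_\zeta|=1$ unless $\delta<8e/m$. In that case $|Q_\zeta|\ge\delta^e\ge(kL)^{-e}$. The number of pairs consisting of a $k$-th root and a $k'$-th root at positive distance less than $\delta'$ is at most $2\delta'kk'$. Indeed, their differences are nonzero multiples of $1/\operatorname{lcm}(k,k')$, each occurring $\gcd(k,k')$ times. Therefore
$$-\sum_\zeta\log|Q_\zeta|\le\log(kL)\sum_{k'\le L}\frac{16e_{k'}^2kk'}m=o(\varphi(k)).$$
Together with (2), this proves the lemma. ∎

**Lemma 4.** *The lattice $\mathcal L_m$ is tame for every $m\ge2m_0$.*

*Proof.* Since $\mathcal L_{m+1}=\mathcal L_m+t\mathcal L_m$, it suffices to find one $m\in[m_0,2m_0]$ for which $\mathcal L_m$ is tame. Let $\Gamma_m$ be the largest tame sublattice of $\mathcal L_m$, and let $r_m$ be its corank in $\mathcal L_m$.

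**The corank is small.** The lattice $\mathcal L_m$ is primitive, so it has the same determinant as its orthogonal lattice in $\mathbb Z^m$. The latter has a rational basis consisting of the integer sequences
$$x^j\operatorname{Tr}(\zeta_k^{x+i}),\qquad k\le L,\quad 0\le j<e_k,\quad 0\le i<\varphi(k),$$
where $\zeta_k$ has order $k$. Their norms are at most $m^{e_k+1}$. By Hadamard's inequality, $\log\det\mathcal L_m\le R$ for some $R=O(L^2\log^2D)$. Also
$$\det\mathcal L_m/\det\Gamma_m\ge D^{\varepsilon r_m}.\tag{3}$$
Since $\det\Gamma_m\ge1$, we get $r_m\le R=o(m_0)$. Moreover $\log\det\Gamma_m\le R$.

**For some $m$, the sublattice has one generator.** We have $\Gamma_m+t\Gamma_m\subseteq\Gamma_{m+1}$, so $r_m$ is non-increasing. Choose $m\in[m_0,2m_0)$ with $r_{m+1}=r_m=r$. Let $V$ be the rational span of $\Gamma_m$, and let $s=\dim V$. Then $\dim(V+tV)=s+1$.

Once $t^jP\in V$, the further requirement $t^{j+1}P\in V$ is thus at most one linear condition on $P$. So some nonzero $P$ has $P,tP,\ldots,t^{s-1}P\in V$. Take $P$ to be a primitive integer polynomial. These shifts then form a basis of $\Gamma_m$.

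If $t\mid P$ or $\deg P+s<m$, a shift of $\Gamma_m$ would be a tame sublattice of $\mathcal L_m$ not contained in $\Gamma_m$. Hence $P=GF$, with $F(0)\ne0$ and $\deg F=r$.

**The factor $F$ is cyclotomic.** Each Gram–Schmidt vector of this basis is $P$ times a monic polynomial. Its norm is therefore at least the Mahler measure of $F$. So the logarithmic measure of $F$ is at most $R/s\le D^{-\varepsilon/2}$. By (F3), $F$ is, up to sign, a product of polynomials $\Phi_k$. Their indices satisfy $\varphi(k)\le R$, so $k\le D^3$.

**The factor $F$ is constant.** Suppose that $r>0$. The ratio $v=\det\mathcal L_m/\det\Gamma_m$ is the volume of $G,tG,\ldots,t^{r-1}G$ after projection orthogonally to $\Gamma_m$.

Let $Q=GP'$ be a complex unit vector of degree less than $m/2$. Multiplication by $P'$ on $\mathbb C[t]/(F)$ has determinant $\prod_{F(\zeta)=0}P'(\zeta)$, with roots counted by multiplicity. Hadamard's inequality for the projections of $Q,tQ,\ldots,t^{r-1}Q$ gives
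$$v\prod_{F(\zeta)=0}|P'(\zeta)|\le1 .$$
Choose $Q$ uniformly from the unit sphere of this space of multiples of $G$. A coordinate $z$ of a uniform unit vector in $\mathbb C^n$ satisfies $\mathbb E\log|z|^2=-\sum_{i<n}1/i$. Hence
$$\mathbb E\log|P'(\zeta)|\ge\log K(\zeta)-\tfrac12\log m-\tfrac12 .$$
Lemma 3 now gives $\log v=O(r\sqrt{\log D})$, contradicting (3). So $r=0$. ∎

### G. A correction with real coefficients

The sequences annihilating all multiples of $G$ are exactly
$$u(x)=\sum_{G(\zeta)=0}\zeta^xc_\zeta(x),\qquad \deg c_\zeta<e(\zeta).\tag{4}$$
We first show that the terms of (4) are nearly orthogonal.

**Lemma 5.** *Let $D^{2+\varepsilon}\le m\le D^3$, and take norms over $m$ consecutive integers. Then $\sum_\zeta\|c_\zeta\|^2\le2\|u\|^2$. If $n_\zeta$ is the maximum of $|c_\zeta|$ on the real interval spanned by these integers, then $\sum_\zeta n_\zeta=O(\|u\|)$.*

*Proof.* Translate the integers to $0,\ldots,m-1$, and write $\nabla c(x)=c(x+1)-c(x)$. For $\deg c<e$,
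$$\sum_x(x+1)(m-1-x)|\nabla c(x)|^2\le e^2\|c\|^2.\tag{5}$$
Indeed, the self-adjoint operator of this quadratic form sends $x^j$ to $j(j+1)x^j$ plus lower terms.

By Cauchy–Schwarz, (5) bounds both the total variation and the maximum of $c$ on these integers by
$$O\big(e\sqrt{(\log m)/m}\,\|c\|\big).\tag{6}$$
This also holds for vector-valued $c$. By Markov's inequality, the same bound holds for the maximum on the real interval. Since $\sum e(\zeta)^2=O(L^2\log L)$, the second assertion will follow from the first.

For each power of two $J\le L$, group the roots whose orders lie in $[J,2J)$. Let $u_J$ be their contribution to (4), and let $S_J^2$ be the sum of their $\|c_\zeta\|^2$. Fix two groups $J_1\le J_2$, and put
$$\eta=L^2/m,\qquad X=J_2^2\eta^{-1/2},\qquad \tau=\eta^{1/4}\sqrt{\log m}.$$
Let $\chi$ be zero within distance $X$ of the endpoints, one beyond distance $2X$, and linear in between.

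**Near the endpoints.** Write each $c_\zeta$ as its endpoint value plus a sum of differences, and apply (F5) to each term. By (6), the squared norm of $u_{J_2}$ on $\{\chi<1\}$ is
$$O\big((X+J_2^2)(L/J_2)^2(\log m)/m\big)S_{J_2}^2=O(\tau^2)S_{J_2}^2 .$$
By (6), the same bound holds for the sum of the squared norms of this group's $c_\zeta$ on that set.

**In the interior.** Let $J\in\{J_1,J_2\}$, and extend $\chi c_\zeta$ by zero. By (5), summing over the group gives
$$\sum\|\nabla(\chi c_\zeta)\|^2=O\Big(\frac{L^2}{J^2Xm}+\frac1{X^2}\Big)S_J^2.$$
Restrict the Fourier transform of $\zeta^x\chi c_\zeta$ to the arc of radius $\delta_J=1/(8JJ_2)$ about $\zeta$. The arcs for all roots in the two groups are disjoint.

At any point $\vartheta$, the sum of $\delta(\vartheta,\zeta)^{-2}$ over roots of the group at distance at least $\delta_J$ is $O(\delta_J^{-2})$. By Cauchy–Schwarz and Parseval, the sum of the discarded parts has squared norm
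$$O(\delta_J^{-2})\sum\|\nabla(\chi c_\zeta)\|^2=O(\eta)S_J^2 .$$
Their individual squared norms add up to $O(\eta)S_J^2$ as well. The retained parts are mutually orthogonal.

Combining the two regions gives $\|u_J\|^2=(1+O(\tau))S_J^2$, by taking $J_1=J_2=J$. For $J_1<J_2$, it gives $|\langle u_{J_1},u_{J_2}\rangle|=O(\tau)S_{J_1}S_{J_2}$. There are $O(\log L)$ groups, and $\tau\log L=o(1)$. ∎

**Lemma 6.** *Let $g$ be the deviation of a grid selection that is $C$-balanced on every marked line, transferred to the integers. There is a real multiple $y^*$ of $G$, of degree less than $M$, that equals $g$ on $U$ and has all other coefficients $O(D^{2\varepsilon})$.*

*Proof.* By Hilbert-space duality, it suffices to prove that
$$\Big|\sum_xg_xu(x)\Big|=O(D^{2\varepsilon})\tag{7}$$
for every $u$ of the form (4) whose norm on $[0,M)\setminus U$ is at most $1$. Duality then gives a complex solution, and we take its real part.

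**Balancing the unmarked lines.** Write the grid deviation as a polynomial $\gamma(S,T)=\gamma_0+\gamma_{\rm r}+\gamma_{\rm c}$. The three parts are supported on cells lying on two marked lines, on a marked row only, and on a marked column only. Let $n=\nu^{O(1)}$ exceed all grid coordinates, and put $B(S)=(1-S^n)^C-1$. Define
$$\gamma'=\gamma+B(T)\gamma_{\rm r}+B(S)\gamma_{\rm c}-B(S)B(T)\gamma_0 .$$
The new terms lie on no marked line. Modulo $(1-S)^C$, we have $\gamma'\equiv(1+B(T))(\gamma_0+\gamma_{\rm r})\equiv0$. Symmetrically, $(1-T)^C$ divides $\gamma'$.

Put $g'(t)=\gamma'(t^{Ap},t^{Aq})$. It is supported in $[0,D^{2\varepsilon}]$ and agrees with $g$ on $U$. It is divisible by $(1-t^{Ap})^C$ and by $(1-t^{Aq})^C$. The polynomial $g'$ and both quotients have $\ell_1$-norm at most $D^\varepsilon$. Since $|u|\le1$ off $U$, it suffices to prove (7) for $g'$.

**Two applications of Lemma 5.** On $[\Delta,M)$, the lemma gives $\sum n_\zeta=O(1)$. For $\zeta$ of order $k$, (F6) then gives
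$$|c_\zeta(z)|\le D^{5C_1p/k}\,n_\zeta\qquad(|z|\le\Delta).\tag{8}$$

Next choose $0\le x_0<pq$ in no marked class. Along the progression $x=x_0+pqs$,
$$u(x)=\sum_\xi\xi^sb_\xi(x),\qquad b_\xi=\sum_{\zeta^{pq}=\xi}\zeta^{x_0}c_\zeta .$$
This is again of the form (4), because the order of $\xi$ divides that of $\zeta$. The progression has at least $D^{2+\varepsilon}$ terms in $[0,M)$ and avoids $U$. Apply Lemma 5 to it. By (F6), extending its interval down to $0$ costs only a factor $\exp(O(D\sqrt{pq/M}))=O(1)$. Hence
$$\sum_\xi\max_{[0,D^{2\varepsilon}]}|b_\xi|=O(1).\tag{9}$$

**Combining the bounds.** Call a root of $G$ *ordinary* if its order is coprime to $pq$, and *special* otherwise. Raising to the power $pq$ is injective on ordinary roots. For special $\zeta$, let $\tilde\zeta$ be the ordinary root with $\tilde\zeta^{pq}=\zeta^{pq}$, if there is one. Its order divides that of $\zeta$. For all $x$,
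$$u(x)=\sum_{\omega\text{ ordinary}}\omega^{x-x_0}b_{\omega^{pq}}(x)+\sum_{\zeta\text{ special}}\big(\zeta^x-\zeta^{x_0}\tilde\zeta^{\,x-x_0}\big)c_\zeta(x),$$
where the term with $\tilde\zeta$ is omitted if $\tilde\zeta$ does not exist.

By (9), the first sum contributes $O(D^\varepsilon)$ to the pairing with $g'$. By (8), the special roots of order at least $Cp$ contribute $O(D^{2\varepsilon})$ in total.

Each remaining special root has order at least $p$ and dividing some $h\in\{Ap,Aq\}$. Thus $\zeta^h=\tilde\zeta^h=1$. The factor $(1-t^h)^C$ of $g'$ therefore takes a $C$-th difference of $c_\zeta$ with step $h$, at points of $[0,\Delta/2]$. By (8) and Cauchy's estimate, the contribution of this root is
$$O\big(D^\varepsilon(h/\Delta)^CD^{5C_1}n_\zeta\big)=O(D^\varepsilon n_\zeta),$$
because $h/\Delta\le D^{-4\varepsilon}$ and $\varepsilon C\ge5C_1$. Summing over the roots proves (7). ∎

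### H. From a satisfying assignment to a perfect sample

Suppose that the formula is satisfiable. Let $z^0$ be the selection from Lemma 1, transferred to the integers. Lemma 6 gives a real vector $z^*=\theta w+y^*$ that equals $z^0$ on $U$. Here $w$ excludes the padding.

Since $G(0)=\pm1$, there is $h'\in\mathbb Z[t]$ of degree less than $\Delta$ such that
$$z^1=\alpha W+Gh'\equiv z^0\pmod{t^\Delta}.$$
By (1), $z^1-\theta w=G(h'-\theta h)$. So $z^1-z^*$ is a real multiple of $G$, of degree less than $M$, that vanishes on $U$.

Consider the lattice
$$\mathcal L=t^\Delta\mathcal L_{M-\Delta}+\sum_{x\in[0,\Delta)\setminus U}t^x\{P(t^{pq}):P\in\mathcal L_{2m_0}\}.$$
It is tame by Lemma 4. Its elements are multiples of $G$, have degree less than $M$, and vanish on $U$.

Its span contains $z^1-z^*$. To see this, clear the coefficients at $x\in[0,\Delta)\setminus U$ in increasing order, using multiples of $t^xG(t^{pq})$. What remains is divisible by $t^\Delta G$.

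By Lemma 2, some $v\in\mathcal L$ is within $O(D^\varepsilon\log^{3/2}D)$ of $z^1-z^*$ in every coordinate. Put $z=z^1-v$. This integer vector equals $z^0$ on $U$. At the other positions,
$$|z_x-\theta w_x|=O(D^{2\varepsilon})\le H\le\min(\theta w_x,(1-\theta)w_x),$$
so $0\le z_x\le w_x$.

Select $z_x$ objects of each value $x<M$, and $\alpha$ objects from each padding group. The deviation is a multiple of $G$, hence of $(t-1)^{2d+1}$. So the sample has size $\theta N$ and matches all moments of order at most $2d$.

### I. Conclusion

Subsections E and H prove Proposition 1. For Proposition 2, take $\lambda=1$. For any distance function, an optimal sample has the population's tuple exactly when the formula is satisfiable. This holds with or without the odd moments. Equality of tuples can be checked in polynomial time, which also gives membership in NP. ∎

## V. Auxiliary results

### A. Motivations

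Proposition 2 requires the order to grow, but more slowly than the square root of the range of values. We now explain both restrictions. In this section, the sample size is arbitrary.

### B. Results

**Proposition 3.** *Let the values lie in $\{0,\ldots,R\}$, with $R\ge1$, and let $d\ge2+\sqrt R\log(2R^2N^4)$. The existence of a $2d$-perfect sample of a given size can be decided in time polynomial in $N$ and $R$. In particular, for $R=\lfloor N^b\rfloor$ and $d=\lfloor N^a\rfloor$, this problem is in P whenever $2a>b$.*

**Proposition 4.** *For values in $\{0,\ldots,N\}$, all attainable tuples of order $2d$ can be listed, each with a sample, in time $N^{O(d^2)}$. So for fixed $d$, selection is polynomial whenever values of $\rho$ can be compared in polynomial time.*

*Comment.* Take the distance function that equals $1$ on all unequal tuples. For it, the algorithm of Proposition 3 solves the selection problem. So, unless P = NP, Proposition 2 cannot be extended to $2a>b$.

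### C. Proof of Propositions 3 and 4

Let $\mu$ be the population mean and $y$ the deviation of a perfect sample. Put $\tilde y_s=\sum_{|x-\mu|=s}y_x$. Then $N\tilde y_s$ and $Ns$ are integers, $\sum|\tilde y_s|\le N$, and
$$\sum_s\tilde y_sP(s^2)=0\qquad(\deg P\le d).$$
We claim that $\tilde y=0$. Otherwise, let $s_0$ be the largest distance with $\tilde y_{s_0}\ne0$. If $s_0\le1$, at most three distances are involved, and interpolation gives a contradiction.

Suppose that $s_0>1$. The distances lie in at most two cosets of $\mathbb Z$, so at most one of them, $s_1$, lies in $(s_0-1,s_0)$. With $T_j$ the Chebyshev polynomials, take
$$P(\sigma)=\frac{\sigma-s_1^2}{s_0^2-s_1^2}\;T_{d-1}\Big(\frac{\sigma}{(s_0-1)^2}\Big),$$
omitting the first factor if there is no $s_1$. Then $|P(s^2)|\le R^2N^2$ for $s\le s_0-1$, while
$$P(s_0^2)\ge T_{d-1}(1+2/R)\ge\tfrac12e^{(d-1)/\sqrt R}.$$
This forces $e^{(d-1)/\sqrt R}\le2R^2N^4$, contrary to the assumption on $d$.

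So a sample is perfect exactly when it has mean $\mu$ and contains the proportional number of objects at each distance from $\mu$. At most two values share a distance. Dynamic programming over the distances, recording the sum of the selected values, decides whether such a sample exists. That sum is at most $NR$. This proves Proposition 3.

For Proposition 4, process the objects in order and record the attainable power sums of orders $0,\ldots,2d$. Each is an integer at most $N^{2d+1}$, so there are $N^{O(d^2)}$ states. These sums determine the tuple. ∎

## VI. Conclusions

The hardness of selecting a representative sample does not depend on having several characteristics or large values. For one characteristic with values at most $N^b$, where $0<b\le1$ is rational, and for any fixed rational sampling fraction, exact matching through order $2\lfloor N^a\rfloor$ is NP-complete for rational $0<a<b/2$ and polynomial for $a>b/2$. In the first range, selection is NP-hard for every distance function. The boundary case $a=b/2$ remains open.
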